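\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dcor}{dcor}
\DeclareMathOperator{\dVar}{dVar}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cl}{cl}

\title{Different in the Limit\\
\large Distance Correlations with the Bottleneck Distance\\
for Degree-One Erd\H os--R\'enyi Persistence Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulations suggest that the bottleneck distance and other metrics on the same persistence diagrams can be quite different statistically. We quantify this for the degree-one persistent homology, over any fixed field, of the Erd\H os--R\'enyi flag filtration as the number of vertices tends to infinity. We find the joint limit law of the bottleneck distances between independent diagrams. We prove that the population distance correlation of the bottleneck distance with the $1$-Wasserstein distance, the sliced Wasserstein distance, and the $L^1$ distances between landscapes and between Betti curves tends to zero. We also prove that no metric of negative type, and hence no kernel distance, has limiting distance correlation with the bottleneck distance above an explicit constant $0.7370\ldots$. The constant is sharp if squared Hilbert distances are allowed.
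\end{abstract}

\section{Introduction}

A statistical analysis of persistence diagrams begins with the choice of a metric. Turner and Spreemann~\cite{TS} proposed measuring how much this choice matters by the distance correlation between two metrics on the same random diagram. In their simulations the metrics with exponent $p=\infty$ stood apart from those with $p=1,2$, most clearly for Erd\H os--R\'enyi filtrations, and they suggested that extremal homology classes were responsible. They also showed that the bottleneck distance is not of negative type. This leaves two questions. How different do the summaries become on large random complexes? And could some better kernel reproduce the bottleneck distance on such data?

We answer both for the degree-one diagram of the Erd\H os--R\'enyi flag filtration on $n\to\infty$ vertices. First, the bottleneck distance becomes uncorrelated with the $1$-Wasserstein distance and with three other standard $p=1$ metrics. It also becomes uncorrelated with \emph{every} metric on the diagram of a filtration that is stopped slightly early, when an arbitrarily slowly growing number of classes is still alive. Second, no kernel reproduces it. The largest distance correlation attainable by a function of negative type tends to
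\[
\left(\frac{5\pi^2/36-2\arccos^2(3/4)}{\pi^2/6-2\arccos^2(3/4)}\right)^{1/2}=0.7370\ldots
\]
Both conclusions rest on a limit law. The bottleneck distance is decided by the last few classes to die in one diagram, and by the gaps that happen to lie beneath them in the other.

Much is known about a single diagram in this model. The threshold for vanishing homology is due to Kahle~\cite{Ka} over $\mathbb Q$, and to DeMarco, Hamm and Kahn~\cite{DHK} in degree one over $\mathbb F_2$. Poisson limits for Betti numbers in the critical window are in~\cite{KP,RY}, and maximal persistence is studied in~\cite{AK}. Hino and Kanazawa~\cite{HK} prove a law of large numbers for the normalised diagram, including convergence in transport distances of finite order. These results do not determine the bottleneck distance between two diagrams, for which every point must be matched. Obstructions to embedding the bottleneck distance, such as those of~\cite{TS,BW}, use specially constructed diagrams. To our knowledge, neither a limit law for this distance nor a limiting distance correlation was known in the model.

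\section{Background theory}

\subsection{The filtration and its summaries}

Give the pairs $e$ of $n$ vertices independent weights $w(e)$, uniform on $[0,\sqrt n]$. This scaling does not affect correlations. Let $G_t\sim G(n,t/\sqrt n)$ consist of the edges of weight at most $t$, and let $K_t$ be its flag complex. Fix a field. Let $X$ be the degree-one persistence diagram, viewed as a counting measure on points $(b,d)$ above the diagonal $\Delta$. The persistent Betti numbers are $\beta^{s,t}=X([0,s]\times(t,\infty))$ for $s\le t$. Primes denote independent copies.

The bottleneck distance $d_\infty$ uses the $\ell^\infty$ norm on the plane. As in~\cite{TS}, the $1$-Wasserstein distance $d_1$ uses the $\ell^1$ norm. By Kantorovich duality,
\begin{equation}\label{eq:dual}
d_1(X,X')=\|X-X'\|,\qquad \|V\|=\sup_f\langle f,V\rangle,
\end{equation}
where $f$ is $1$-Lipschitz for $\ell^1$ on $\{0\le b\le d\}$ and vanishes on $\Delta$. Up to constant factors, three other metrics have the form
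\begin{equation}\label{eq:L1}
\rho(X,X')=\int|\langle g_\omega,X-X'\rangle|\,\mathrm d\omega .
\end{equation}
\begin{itemize}
\item For Betti curves in $L^1$, take $g_t=\one\{b\le t<d\}$.
\item For landscapes~\cite{Bu} in $L^1$, take $g_{s,t}=\one\{b\le s,\ t<d\}$ with $s\le t$.
\item For the sliced Wasserstein distance~\cite{CCO}, take $g_{\theta,t}(x)=\one\{x\cdot\theta>t\}-\one\{\pi x\cdot\theta>t\}$, where $\theta\in S^1$ and $\pi$ is the projection onto $\Delta$.
\end{itemize}

\subsection{Distance correlation and negative type}

Let $\mu$ be the law of $X$. For a symmetric $\rho\in L^2(\mu\otimes\mu)$, its double centring is
\[
\rho_\mu(x,x')=\rho(x,x')-\E\rho(x,X')-\E\rho(X,x')+\E\rho(X,X').
\]
Following~\cite{Ly,TS}, put
\[
\dVar(\rho)=\|\rho_\mu\|_2,\qquad
\dcor(\rho,\tilde\rho)=\frac{\E[\rho_\mu\tilde\rho_\mu]}{\dVar(\rho)\dVar(\tilde\rho)} .
\]
The figures in~\cite{TS} show square roots of sample versions of $\dcor$.

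A symmetric function $\rho$ with $\rho(x,x)=0$ has \emph{negative type} if $\sum\alpha_i\alpha_j\rho(x_i,x_j)\le0$ whenever $\sum\alpha_i=0$. We do not require the triangle inequality. Examples are kernel distances and their squares, the sliced Wasserstein distance, and $L^p$ distances between functional summaries for $1\le p\le2$.

\subsection{Conventions}

For large $n$ define $T>1$ and $a>0$ by
\[
n^{3/2}Te^{-T^2}=2,\qquad ae^a=T^2 .
\]
Thus $T^2\sim\frac32\log n$ and $a\sim\log\log n$. The \emph{position} and \emph{height} of $(b,d)$ are $u=b/T$ and $h=d^2-T^2$. We write
\[
m(t)=n^{3/2}e^{-t^2},\qquad \ell=1/T,\qquad A=T^{7/4},
\]
and define levels $t_1<t_2<t_3$ by
\[
t_1^2=\tfrac12\log n,\qquad t_2^2=T^2-A,\qquad t_3^2=T^2-a^2/2 .
\]
Note that $m(t_1)=n$ and $m(t_2)=n^{o(1)}$. A probability is \emph{negligible} if it is $O(T^{-k})$ for every $k$. Positive constants $c,C$ may change from line to line, and $\cl_L$ denotes clipping to $[-L,L]$. For the inequalities of Chernoff and Janson see~\cite{JLR}.

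\section{Three limit theorems}

Put $Z(X,X')=2T\,d_\infty(X,X')-a$. For $k\ge1$ let $(\Gamma_{ki})_{i\ge1}$ be independent unit-rate Poisson processes on $(0,\infty)$. Independently, let $E_{kli}$ be independent standard exponentials, and define
\[
\zeta_{kl}=\log\max\Big\{\max_i\frac{E_{kli}}{\Gamma_{ki}},\ \max_i\frac{E_{lki}}{\Gamma_{li}}\Big\},
\qquad \vartheta=\arccos\tfrac34 .
\]

\begin{theorem}\label{thm:limit}
Let $X_1,X_2,\dots$ be independent copies of $X$. As $n\to\infty$, the array $(Z(X_k,X_l))_{k<l}$ converges to $(\zeta_{kl})_{k<l}$ in finite-dimensional distributions and in moments of order at most two. In particular,
\[
\Prob(Z\le z)\to\exp(-2e^{-z}),\qquad \dVar(Z)^2\to\pi^2/6-2\vartheta^2=0.6002\ldots
\]
\end{theorem}

With weights uniform on $[0,1]$, the bottleneck distance is therefore asymptotic in probability to $\log\log n/\sqrt{6n\log n}$.

\begin{theorem}\label{thm:ceiling}
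Let $\mathcal N_n$ be the set of measurable functions $\rho$ of negative type on diagrams with $\E\rho(X,X')^2<\infty$ and $\dVar(\rho)>0$. Then
\[
\lim_{n\to\infty}\ \sup_{\rho\in\mathcal N_n}\dcor(d_\infty,\rho)
=\left(\frac{5\pi^2/36-2\vartheta^2}{\pi^2/6-2\vartheta^2}\right)^{1/2}.
\]
\end{theorem}

\begin{theorem}\label{thm:zero}
\begin{enumerate}
\item[(a)] Let $J_n\to\infty$ with $J_n<T^2$. Let $X^*$ be the diagram of the filtration coned off at time $t_*=(T^2-J_n)^{1/2}$, consisting of the points $(b,\min(d,t_*))$ with $(b,d)\in X$ and $b<t_*$. Then $\dcor(d_\infty,\rho)\to0$, uniformly over symmetric square-integrable $\rho$ with $\dVar(\rho)>0$ that depend only on $(X^*,X'^*)$.
\item[(b)] On the full diagrams, $\dcor(d_\infty,\rho)\to0$ when $\rho$ is $d_1$, the sliced Wasserstein distance, or the $L^1$ distance between landscapes or between Betti curves.
\end{enumerate}
\end{theorem}

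\section{The shape of an Erd\H os--R\'enyi diagram}

\subsection{A subcomplex with no first homology}

Fix $t\in[t_1,2T]$ and put $G=G_t$ and $p=t/\sqrt n$, so that $np^2=t^2\asymp\log n$. All estimates are uniform in $t$. Write $N(v)$ for the neighbourhood of $v$ and $e(S)$ for the number of edges inside $S$. A pair of vertices is \emph{weak} if it has fewer than $t^2/100$ common neighbours. Conditioning on $N(x)$ and applying Chernoff's bound gives, for distinct $x,y,z$,
\begin{equation}\label{eq:weak}
\Prob(xy\text{ weak})\le e^{-0.9t^2},\qquad \Prob(xy,xz\text{ weak})\le e^{-1.8t^2}.
\end{equation}
This remains true given the edges among $x,y,z$.

\begin{lemma}\label{lem:graph}
There is a constant $\Lambda$ such that, for each fixed $\varepsilon>0$, the following hold with probability $1-O(n^{-11})$.
\begin{enumerate}
\item[(a)] For every $v$, $|N(v)|\sim np$ and $2e(N(v))\sim t^2np$. Every pair has at most $\Lambda t^2$ common neighbours.
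\item[(b)] Every vertex set $S$ satisfies $2e(S)\le p|S|^2+\varepsilon np|S|$. If $S\subset N(v)$, then $2e(S)\le p|S|^2+\varepsilon t^2|S|$.
\item[(c)] Every pair $xy$ has at most $\Lambda$ common neighbours $z$ with $xz$ or $yz$ weak.
\item[(d)] Every vertex lies on at most $np/t^4$ weak edges.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Chernoff's bound. For (b), a binomial of mean at most $M$ exceeds $M+x$ with probability at most $\exp(-\frac x2\log(1+x/M))$. Given $N(v)$, of size $D\sim np$, a subset of size $s$ therefore fails with probability at most $\exp(-c_\varepsilon t^2s\log(eD/s))$. There are at most $\exp(s\log(eD/s))$ such subsets. The first inequality is the same with $n,np$ in place of $D,t^2$.

For (c), expose $N(x)$ and $N(y)$. The common neighbours $z$ have independent degrees into $N(x)\setminus(N(y)\cup\{y\})$, each below $t^2/100$ with probability at most $n^{-0.45}$. So $\Lambda/2$ of them have $xz$ weak with probability at most $(\Lambda t^2n^{-0.45})^{\Lambda/2}$. For (d), split $N(v)$ into halves. The vertices of one half have independent degrees into the other, each below $t^2/100$ with probability at most $n^{-1/6}$. Apply Chernoff's bound again.
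\end{proof}

The next proof adapts the two-round exposure of~\cite[Section 9]{DHK} and the counting arguments for minimal cocycles of~\cite{DHK,KKL}.

\begin{proposition}\label{prop:core}
With probability $1-O(n^{-10})$, the flag complex $K^{\rm core}$ of the non-weak edges of $G$ has $H_1=0$.
\end{proposition}

\begin{proof}
By universal coefficients it suffices to show $H^1(K^{\rm core};\mathbb F_q)=0$ for a fixed prime $q$. Choose constants $\varepsilon\ll\kappa\ll1/\Lambda$ and assume the conclusions of Lemma~\ref{lem:graph}. A $1$-cochain \emph{violates} a triangle if its coboundary is non-zero there.

\emph{Step 1: every cocycle differs from a coboundary on at most $\varepsilon n^2p$ edges.} Write $G=G^{(0)}\cup G^{(1)}$, where the graphs are independent, $G^{(0)}$ has edge probability $\nu p$ with $\nu\ll\varepsilon$ constant, and $G^{(1)}$ has edge probability in $[p/2,p]$. By Chernoff's bound, with probability $1-O(n^{-11})$:
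\begin{itemize}
\item $G^{(0)}$ has at most $\nu n^2p$ edges;
\item all but $o(n^2)$ pairs $xy$ have a common neighbour in $G^{(0)}$, one of which we fix and call $z_{xy}$;
\item $G^{(1)}$ contains $o(n^2p)$ of the exceptional pairs.
\end{itemize}
A cochain $f_0$ on $G^{(0)}$ defines a cochain on the complete graph by $F(x,y)=f_0(x,z_{xy})+f_0(z_{xy},y)$, with $F=0$ on exceptional pairs. Put $\varepsilon'=\varepsilon/8$.

If $F$ violates at least $\varepsilon'n^3$ triangles, Janson's lower-tail inequality shows that $G^{(1)}$ contains at least $\varepsilon'n^3p^3/16$ of them, except with probability $\exp(-c_\varepsilon n^2p)$. Otherwise some vertex $v$ lies in at most $3\varepsilon'n^2$ violated triangles. Then $F$ differs from the coboundary of $F(v,\cdot)$ on at most that many pairs, and $G^{(1)}$ contains at most $6\varepsilon'n^2p$ of these, except with probability $\exp(-c_\varepsilon n^2p)$. For small $\nu$ these statements hold simultaneously for all of the at most $q^{\nu n^2p}$ choices of $f_0$.

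Now extend a cocycle $f$ of $K^{\rm core}$ by zero to $G$, and let $f_0$ be its restriction. By (d), $f$ violates $o(n^2p)$ triangles of $G$. Hence $f=F$ on all but $o(n^2p)$ edges of $G^{(1)}$. By (a), $F$ then violates $o(n^3p^3)$ triangles of $G^{(1)}$. The second alternative must hold, and Step 1 follows.

\emph{Step 2: small cocycles are trivial.} Suppose $f$ has minimal support $U\ne\emptyset$ in its class, so that $|U|\le\varepsilon n^2p$. Let $s_v$ be the number of edges of $U$ at $v$. Call $v$ \emph{heavy} if $s_v\ge\kappa np$, and \emph{light} otherwise. Let $\Sigma$ be the sum of $s_v$ over heavy vertices. A \emph{corner at $x$} is an ordered triangle $(x,y,z)$ of $K^{\rm core}$ with $xy,xz\in U$. By (b), there are at most $4\kappa t^2|U|$ corners at light vertices.

Let $v$ be heavy, and colour its link in $K^{\rm core}$ by $f(v,\cdot)$. By minimality, no colour is more frequent than zero. By (a) and (c), the link has $(1-o(1))t^2np$ ordered adjacent pairs. By (b), at most $pD(D-s_v)+\varepsilon t^2D$ are monochromatic, where $D=|N(v)|$. So at least $t^2s_v/4$ link edges $xz$ have two colours. Each lies in $U$ and has an endpoint, say $x$, with $vx\in U$. It therefore gives a corner $(x,v,z)$, and these corners are distinct.

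The number of heavy vertices is at most $\Sigma/(\kappa np)\le2\varepsilon n/\kappa$. By (a) and (b), the corners just found with $x$ heavy number at most
\[
\Lambda t^2(2\varepsilon/\kappa+\varepsilon)\Sigma/\kappa\le t^2\Sigma/8 .
\]
Thus $\Sigma/4\le4\kappa|U|+\Sigma/8$, giving $\Sigma\le32\kappa|U|$. The total number of corners is then at most $(4+32\Lambda)\kappa t^2|U|$.

By (c), however, each edge of $U$ lies in at least $t^2/100-\Lambda$ triangles of $K^{\rm core}$, and each of these has a second edge in $U$. This gives at least $(t^2/100-\Lambda)|U|$ corners, a contradiction for small $\kappa$.
\end{proof}

At $t=2T$ there are no weak pairs with probability $1-O(n^{-3})$. An edge whose endpoints already have a common neighbour creates no class. Hence
\begin{equation}\label{eq:last}
\Prob(X\text{ has a point with }d>2T)=O(n^{-3}).
\end{equation}

\subsection{Counting points in small squares}

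For a pair $e=xy$ let $\sigma(e)=\min_z\max(w(xz),w(yz))$. An edge of $G_t$ is \emph{isolated} if it lies in no triangle, that is, if $\sigma(e)>t$. Let $K_t^\circ$ be $K_t$ without its isolated edges, and put
\[
Y^{s,t}=\#\{e:w(e)\le s,\ \sigma(e)>t\},\qquad s_0=n^{-1/4}.
\]

\begin{lemma}\label{lem:iso}
For each $t\in[t_1,T]$, with probability $1-O(n^{-c})$ the graph $G_{s_0}$ is connected and, for all $s\le t$,
\[
|\beta^{s,t}-Y^{s,t}|\le\beta_1(K_t^\circ)+Y^{s_0,t}\le n^{-1/10}m(t).
\]
\end{lemma}

\begin{proof}
Connectivity is standard. Reading off the coefficients of the isolated edges defines a linear map on $H_1(K_t)$ with kernel $H_1(K_t^\circ)$. Its rank on classes coming from $K_s$ is at most $Y^{s,t}$. Fundamental cycles of a spanning tree of $G_{s_0}$ show that the rank is at least $Y^{s,t}-Y^{s_0,t}$. This proves the first inequality.

By Proposition~\ref{prop:core}, $\beta_1(K_t^\circ)$ is at most the number of weak edges that share a triangle with another weak edge. Indeed, any other weak edge of $K_t^\circ$ can be replaced across a triangle by two edges of $K^{\rm core}$. By~\eqref{eq:weak}, this number has mean at most $n^3p^3e^{-1.8t^2}\le t^3n^{-0.4}m(t)$. Also $\E Y^{s_0,t}\le n^{-1/4}m(t)$. Apply Markov's inequality.
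\end{proof}

A \emph{square} is a set $Q=(b_0,b_0+\ell]\times(d_0,d_0+\ell]$, where $b_0,d_0$ are multiples of $\ell$ with $0\le b_0<d_0\le t_3$. There are at most $T^4$ squares.

\begin{lemma}\label{lem:grid}
Except with negligible probability, every square satisfies
\[
X(Q),X'(Q)\ge T^{-6}m(d_0),\qquad |X(Q)-X'(Q)|\le e^{-a^2/10}m(d_0).
\]
\end{lemma}

\begin{proof}
The count $X(Q)$ is an alternating sum of four persistent Betti numbers.

Suppose first that $d_0\le t_1$, so $m(d_0)\ge n$. Deleting an edge of $G_t$ from the filtration changes $\beta^{s,t}$ by at most one plus the number of triangles on that edge. The Efron--Stein inequality gives $\Var\beta^{s,t}\le n^{3/2+o(1)}$. So $|X(Q)-\E X(Q)|\le n^{0.8}$ except with negligible probability, and it remains to bound the mean from below.

Call $e=xx'$ \emph{good} if $b_0+\ell/2<w(e)\le b_0+\ell$, the vertices $x,x'$ have exactly one common neighbour $y$ in $G_{d_0+\ell}$, and for some further vertex $v$,
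\[
w(xy)\in(d_0,d_0+\ell],\qquad w(x'y),\,w(xv),\,w(vy)\le\ell/2 .
\]
The cycle $xx'yv$ is then present at time $w(e)$ and bounds at time $\sigma(e)=w(xy)$. Before $\sigma(e)$, the coefficient of $e$ is a cocycle that detects it. Thus the interval module on $[w(e),\sigma(e))$ is a retract, and so a summand, of the persistence module. Distinct good edges give distinct points of $X$ in $Q$. The events for different $y$ are disjoint, and the remaining vertices act independently. Therefore
\[
\Prob(e\text{ good})\ge c\,\frac{\ell}{\sqrt n}\cdot n\frac{\ell^2}{n}\cdot e^{-d_0^2}\cdot\ell^2,
\]
and $\E X(Q)\ge c\ell^5m(d_0)$.

Now suppose $d_0>t_1$. By Lemma~\ref{lem:iso} we may replace $\beta^{s,t}$ by $Y^{s,t}$. Since $\Prob(\sigma(e)>t)=(1-p^2)^{n-2}$, the resulting alternating sum has mean $\asymp\ell m(d_0)$. Two disjoint pairs both have $\sigma>t$ with probability at most $(1-p^2)^{2(n-4)}$. For two adjacent pairs the bound is $(1-2p^2+p^3)^{n-3}\sim e^{-2t^2}$. It follows that
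\begin{equation}\label{eq:var}
\Var Y^{s,t}\le\E Y^{s,t}+n^{-1/2}(\E Y^{s,t})^2 .
\end{equation}
Here $\E Y^{s,t}\le Tm(t)$ and $m(t)\asymp m(d_0)\ge e^{a^2/2}/T$. Chebyshev's inequality finishes the proof.
\end{proof}

\subsection{The upper edge of the diagram}

Consider the measure
\[
\lambda=n^{3/2}\,d\,e^{-d^2}\,\mathrm db\,\mathrm dd=e^{-h}\,\mathrm du\,\mathrm dh
\qquad\text{on }\{0<b<d,\ d>t_2\}.
\]
Its total mass is $\asymp e^A=n^{o(1)}$.

\begin{proposition}\label{prop:poisson}
One can couple $X$ with a diagram $X^-$ supported in $\{d\le t_2\}$ and a Poisson process $\Pi$ of intensity $\lambda$, independent of $X^-$, so that $X=X^-+\Pi$ with probability $1-O(n^{-c})$.
\end{proposition}

\begin{proof}
Throughout, we discard events of probability $O(n^{-c})$. Let $W$ be the weighted graph $G_{t_2}$ without its isolated edges. Let $S$ be the set of pairs with no common neighbour in $W$, and put $I=\{e\in S:w(e)\le2T\}$.

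\emph{Typical $W$.} The degrees are $t_2\sqrt n(1+O(n^{-1/5}))$. By Lemma~\ref{lem:iso}, the flag complex of $W$ has $H_1=0$, and $W$ has a spanning tree with weights at most $s_0$. A first moment bound shows that the isolated edges form a matching. Consequently a pair $xy\in S$ with $\sigma(xy)\le t_2$ has at most two common neighbours, and one of them, $z$, has $xz$ or $yz$ isolated. By~\eqref{eq:weak} the expected number of such triples is $n^{-0.7+o(1)}$. So $S=\{\sigma>t_2\}$. The computation behind~\eqref{eq:var} now gives
\[
|S|=\tfrac12n^2e^{-t_2^2}(1+O(n^{-1/10}))=n^{1/2+o(1)},
\]
and shows that at most $n^{1/4}$ pairs of members of $S$ are adjacent. Condition on a $W$ with these properties.

\emph{The conditional law.} Give the pairs outside $W$ independent weights, uniform on $[0,\sqrt n]$ for pairs in $S$ and on $(t_2,\sqrt n]$ otherwise. The true conditional law is this product law conditioned on no added edge of weight at most $t_2$ lying in a triangle of $G_{t_2}$. That event holds whenever $I$ is a matching, which has probability $1-O(T^2n^{-3/4})$. We may therefore use the product law. Under it, $|I|$ is within $O(n^{-c})$ in total variation of a Poisson variable of mean $Tm(t_2)$. The weights on $I$ are independent and uniform on $[0,2T]$, and we may assume that all exceed $s_0$.

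Condition on $I$ and its weights. The $n^{o(1)}$ endpoints of $I$ supply a common neighbour to some $e\in I$ by time $2T$ with probability $n^{-1/2+o(1)}$. Ignoring these vertices makes the times $\sigma(e)$, $e\in I$, independent. At time $d\in(t_2,2T]$, a vertex joined in $W$ to one endpoint of $e$ contributes hazard rate $n^{-1/2}$. A vertex joined to neither contributes $2(d-t_2)/n$. Both rates have relative error $O(T/\sqrt n)$, and at most $n^{1/4}$ vertices are excluded because they form a pair of $S$ with an endpoint of $e$. The total rate is thus $2d(1+O(n^{-1/5}))$.

So $\sigma(e)$ has density $2de^{t_2^2-d^2}$, up to total variation error $O(T^2n^{-1/5})$. Consequently
\[
\{(w(e),\sigma(e)):e\in I,\ w(e)<\sigma(e)\}
\]
is within $O(n^{-c})$ of a Poisson process of intensity $\lambda$, uniformly in typical $W$.

\emph{The diagram.} For $e\in I$, let $z_e$ be its fundamental cycle for the spanning tree above. For $t_2\le s\le2T$ the flag complex of $G_s\setminus I$ has $H_1=0$, because each of its edges outside $W$ has a common neighbour in $W$. Since $I$ is a matching, $z_e$ becomes null as soon as $e$ lies in a triangle. Until then it is detected by the coefficient of $e$.

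Up to time $2T$, the persistence module is therefore the direct sum of the module of $W$, which vanishes from $t_2$ on, and the intervals $[w(e),\sigma(e))$. Let $X^-$ be the part of the diagram of $W$ in $\{d\le t_2\}$, and use~\eqref{eq:last}.
\end{proof}

\section{Matching two independent diagrams}

Let $-a/2\le z\le a^2/4$ and $r=(a+z)/(2T)$, so that $Z\le z$ means $d_\infty\le r$. Distances in this section are $\ell^\infty$ distances in $(b,d)$. A point is \emph{far} if its distance to $\Delta$ exceeds $r$. By the theorems of Hall and Mendelsohn--Dulmage, $Z\le z$ holds if every set $P$ of far points of either diagram has at least $|P|$ points of the other within distance $r$. We check this for $P\subset X$, the other case being symmetric.

\subsection{Sets that reach below the edge}

Suppose $P$ has a point of height at most $-a^2$. Let $\mathcal Q$ be the family of squares meeting $P$. Let $Q^*$, with lower side at $d^*$, be the square directly beneath the one containing the lowest point of $P$. As $r\ge3\ell$, the square $Q^*$ exists, and it and the members of $\mathcal Q$ lie within $r$ of $P$.

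Except with negligible probability, $X$ has at most $3e^{a^2/2}$ points above $t_3$ and Lemma~\ref{lem:grid} holds. Since $m$ is decreasing and $m(d^*)\ge e^{a^2}/T$,
\[
|P|\le\sum_{Q\in\mathcal Q}X'(Q)+T^4e^{-a^2/10}m(d^*)+3e^{a^2/2}
\le\sum_{Q\in\mathcal Q}X'(Q)+X'(Q^*).
\]
So all such $P$ satisfy Hall's condition. It remains to map the far points of height above $-a^2$ injectively into $X'$, moving each by at most $r$. For this we may replace $X,X'$ by $\Pi,\Pi'$.

\subsection{Shifting the edge downwards}

Cut the plane into columns of $u$-width $e^{-a}/4$, which is $b$-width $a/(4T)\le r$. Cut it also into layers $-j-1<h\le-j$, for integers $j\le a^2$. By~\eqref{eq:last}, only $O(e^a)$ columns matter. Consider the resulting cells that contain a far location. The \emph{target} of such a cell is its translate downwards by $a+z-2$ in height.

Heights in a cell and its target differ by at most $a+z-1$ and exceed $-2a^2$. Their death coordinates therefore differ by at most $r$. In particular, the target lies above $\Delta$. Distinct cells have disjoint targets.

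A cell \emph{fails} if its count $N$ in $\Pi$ exceeds the count $N'$ of its target in $\Pi'$. In layer $j$, $N$ has mean at most $M=(e-1)e^{j-a}/4$, and $N'$ has mean $M'=Me^{a+z-2}$. Thus
\[
\Prob(N>N')\le\E[2^{N-N'}\one\{N\ge1\}]\le2Me^{M-M'/2}\le2Me^{-M'/4}.
\]
Summing over columns,
\begin{equation}\label{eq:layer}
\Prob(\text{some cell of layer }j\text{ fails})\le Ce^j\exp(-ce^{j+z}).
\end{equation}
If no cell fails, we have the required injection.

\begin{lemma}\label{lem:moment}
The moments $\E|Z|^3$ are bounded in $n$.
\end{lemma}

\begin{proof}
Summing~\eqref{eq:layer} gives $\Prob(Z>z)\le Ce^{-z}$ for $0\le z\le a^2/4$, up to a negligible term. Outside the event in~\eqref{eq:last} and its primed copy we have $Z\le2T^2$, and always $-a\le Z\le T\sqrt n$. This controls the upper tail.

For the lower tail, take the highest point of $\Pi$ with $\frac14\le u\le\frac12$, of height $h$. Up to a negligible event, $e^{-h}/4$ is standard exponential and $|h|\le a^2$. For $0\le z\le a$, the ball of radius $(a-z)/(2T)$ about this point has $\lambda$-measure at most $e^{1-h-z}$. If $Z\le-z$, the ball contains a point of $\Pi'$. So $\Prob(Z\le-z)\le Ce^{-z}$, again up to a negligible term.
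\end{proof}

\subsection{The limit law}

Let $\eta$ be a Poisson process of intensity $e^{-h}\,\mathrm du\,\mathrm dh$ on the cylinder $(\R/\mathbb Z)\times\R$. Take it equal to $\Pi$ on $\{0<u<1-1/T,\ h>-2a^2\}$ and independent of everything else outside this region. Its \emph{floor} is the part with $h\le-a/2$. For a fixed positive integer $J$, its \emph{top} is the part with $h>-J$. Define
\begin{align*}
\xi_\eta(u)&=-a-\max\{h:(v,h)\text{ in the floor of }\eta,\ |v-u|\le e^{-a}/2\},\\
M(\eta,\eta')&=\max\{h+\xi_{\eta'}(u):(u,h)\text{ in the top of }\eta\},\\
\Phi(\eta,\eta')&=\cl_L\max\{M(\eta,\eta'),M(\eta',\eta)\},
\end{align*}
with $\max\emptyset=-\infty$.

\begin{lemma}\label{lem:approx}
For every $\varepsilon>0$, if $L$ and then $J$ are large enough, then $\limsup_n\|Z-\Phi\|_2\le\varepsilon$.
\end{lemma}

\begin{proof}
Fix $z$. Let $B_z$ be the event that every far point of height above $-J$, in either diagram, has a point of the other within $r$. Clearly $\{Z\le z\}\subset B_z$.

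Conversely, on $B_z$ send these points to such neighbours, and send the layers $j\ge J$ into their targets. A collision requires two points of one diagram, of heights above $-J-4$, whose births differ by at most $2r$. This has probability $o(1)$. By~\eqref{eq:layer},
\[
\lim_{J\to\infty}\limsup_n\Prob(B_z\setminus\{Z\le z\})=0 .
\]

With probability $1-o(1)$, the points of $X$ above height $-J$ are far and form the top of $\eta$. In the coordinates $(u,h)$, the ball of radius $r$ about such a point has width $e^{-a}(1+z/a)$ and lower side at height $h-a-z+o(1)$. It differs from
\[
[u-e^{-a}/2,\,u+e^{-a}/2]\times[h-a-z,\,-a/2]
\]
by a set of intensity $o(1)$. So, up to probability $o(1)$, $B_z$ is the event that $M(\eta,\eta')$ and $M(\eta',\eta)$ are both at most $z$. Integrating over $z\in[-L,L]$ gives $\lim_J\limsup_n\E|\cl_LZ-\Phi|=0$. Lemma~\ref{lem:moment} controls $Z-\cl_LZ$.
\end{proof}

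\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We have $\Prob(\xi_\eta(u)>s)\to\exp(-e^s)$, and the windows about distinct positions are eventually disjoint. Hence the values of $e^{\xi}$ at finitely many distinct positions converge to independent standard exponentials. The tops are independent of the floors and have a law that does not depend on $n$. Their heights are distributed as the numbers $-\log\Gamma_i$ with $\Gamma_i<e^J$.

Conditioning on the tops shows that $(\Phi(\eta_k,\eta_l))$ converges to the array obtained from $(\zeta_{kl})$ by keeping only $\Gamma_{ki}<e^J$ and clipping. That array tends to $(\zeta_{kl})$ in $L^2$ as $J$ and then $L$ grow. Lemma~\ref{lem:approx} gives the convergence. Moreover,
\[
\Prob(e^{\zeta_{12}}\le x)=\exp\Big(-2\int_0^\infty e^{-x\gamma}\,\mathrm d\gamma\Big)=e^{-2/x},
\]
so $\Var\zeta_{12}=\pi^2/6$.

Let $\tilde\zeta$ be a copy of $\zeta_{12}$ that shares $j\in\{0,1,2\}$ of its two Poisson processes and uses fresh exponentials. The same calculation gives
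\[
\Prob(e^{\zeta_{12}}\le x,\ e^{\tilde\zeta}\le y)=\exp\Big(-\frac2x-\frac2y+\frac j{x+y}\Big).
\]
Use Hoeffding's covariance formula, substitute $s=1/x+1/y$ and $v=y/(x+y)$, and integrate over $s$. This yields
\[
c_j:=\Cov(\zeta_{12},\tilde\zeta)
=\int_0^1\frac{-\log(1-\frac j2v(1-v))}{v(1-v)}\,\mathrm dv
=\sum_{k\ge1}\frac{2(j/2)^k}{k^2\binom{2k}k}
=4\arcsin^2\sqrt{j/8}.
\]
So $c_1=\vartheta^2$ and $c_2=\pi^2/9$. Finally,
\[
\dVar(Z)^2=\Var Z-2\Cov(Z(X_1,X_2),Z(X_1,X_3))\to\pi^2/6-2c_1.\qedhere
\]
\end{proof}

From now on fix $\varepsilon$, and choose $L,J$ so that Lemma~\ref{lem:approx} holds and the limit of $\Phi$ is within $\varepsilon$ of $\zeta_{12}$ in $L^2$. The proof has also shown the following.
\begin{itemize}
\item[$(*)$] Suppose two copies of $\Phi$ share the heights of $j$ tops, have otherwise independent top heights, and almost surely never evaluate the same floor at the same position. Then their covariance tends to $c_j+O(\varepsilon)$, and to $0$ if $j=0$.
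\end{itemize}

\section{Distance correlation with summaries of negative type}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
Regard symmetric kernels as self-adjoint operators with the Hilbert--Schmidt norm $\|\cdot\|_2$, and write $\K_+$ for the positive part of $\K$.

If $\rho\in\mathcal N_n$, then $-\rho_\mu$ is a positive operator. To see this, choose $o$ with $\rho(o,\cdot)\in L^2$. The kernel $\rho(x,o)+\rho(o,x')-\rho(x,x')$ is positive definite and has integrable diagonal. Averaging its quadratic form over large samples shows that it is a positive operator, and its double centring is $-\rho_\mu$.

Conversely, let $(\lambda_i,\varphi_i)$ be the positive eigenpairs of $-Z_\mu$. The function $\rho=\sum_{i\le N}\lambda_i(\varphi_i(x)-\varphi_i(x'))^2$ has negative type, and $-\rho_\mu=2\sum_{i\le N}\lambda_i\varphi_i\otimes\varphi_i$. Therefore
\begin{equation}\label{eq:sup}
\sup_{\rho\in\mathcal N_n}\dcor(d_\infty,\rho)=\|(-Z_\mu)_+\|_2\big/\|Z_\mu\|_2 .
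\end{equation}
The numerator is a distance to the cone of negative operators, so it is $1$-Lipschitz in the kernel. It is unchanged by enlarging the probability space. At a cost of $\varepsilon+o(1)$, we may replace $-Z_\mu$ by the double centring $\K$ of $-\Phi$.

For $\alpha\in\R/\mathbb Z$, let $\tau_\alpha$ rotate the floor of $\eta$ by $-\alpha$ and the rest by $\alpha$. This preserves the law of $\eta$. Since $\Phi$ sees only the position of each top relative to the opposite floor,
\[
\K(\tau_\alpha\eta,\eta')=\K(\eta,\tau_\alpha\eta').
\]
Decompose complex $L^2$ into the spaces
\[
V_k=\{f:f\circ\tau_\alpha=e^{2\pi ik\alpha}f\text{ for all }\alpha\},\qquad k\in\mathbb Z.
\]
The identity says that $\K V_k\subset V_{-k}$. So $\K=\K_0\oplus\K_1$ on $V_0\oplus V_0^\perp$. The operator $\K_1$ anticommutes with the unitary that acts on $V_k$ by the sign of $k$, so its spectrum is symmetric. Hence
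\begin{equation}\label{eq:split}
\|\K_+\|_2^2=\|(\K_0)_+\|_2^2+\tfrac12\big(\|\K\|_2^2-\|\K_0\|_2^2\big).
\end{equation}

The kernel of $\K_0$ is $\int\K(\tau_\alpha\eta,\eta')\,\mathrm d\alpha$, and $\E[\Phi\mid\eta]$ is invariant under $\tau_\alpha$. By $(*)$ and bounded convergence,
\[
\|\K_0\|_2^2=\int\Cov\big(\Phi(\tau_\alpha\eta,\eta'),\Phi(\eta,\eta')\big)\,\mathrm d\alpha-2\Var\E[\Phi\mid\eta]
\ \to\ c_2-2c_1+O(\varepsilon).
\]

It remains to show that $\K_0$ is nearly positive. Let $\K_*$ be the conditional expectation of $\K$ given the heights of the two tops. Given these heights, $M(\eta,\eta')$ and $M(\eta',\eta)$ are independent. Their distribution functions $F$ and $F'$ depend only on the top heights of $\eta$ and of $\eta'$ respectively. So
\[
\K_*=\int_{-L}^L(F(z)-\E F(z))(F'(z)-\E F(z))\,\mathrm dz
\]
is a positive operator. Heights are invariant under $\tau_\alpha$, so $\langle\K_0,\K_*\rangle=\|\K_*\|_2^2$. It follows that
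\[
\|\K_*\|_2\le\|(\K_0)_+\|_2\le\|\K_0\|_2 .
\]
Applying $(*)$ to copies in which everything but the top heights is resampled gives $\|\K_*\|_2^2\to c_2-2c_1+O(\varepsilon)$ as well. Thus~\eqref{eq:split} equals
\[
\tfrac12\big[(c_2-2c_1)+(\pi^2/6-2c_1)\big]+O(\varepsilon)+o(1)
=5\pi^2/36-2\vartheta^2+O(\varepsilon)+o(1).
\]
Let $\varepsilon\to0$ and use~\eqref{eq:sup}.
\end{proof}

\section{Distance correlation with the $p=1$ summaries}

\subsection{Stopping the filtration early}

\begin{proof}[Proof of Theorem~\ref{thm:zero}(a)]
Since $\E[Z_\mu\rho_\mu]=\E[(Z-\E Z)\rho_\mu]$, it suffices to prove
\begin{equation}\label{eq:mix}
\big\|\E[Z\mid X^*,X'^*]-\E Z\big\|_2\to0 .
\end{equation}
By Lemma~\ref{lem:approx} it is enough to do so with $\Phi$ in place of $Z$. Stopping later only adds information, so assume $J_n\le\log a$.

Let $\mathcal G$ be generated by $X^-$, the parts of $\Pi$ and $\eta$ with $h\le-J_n$, the positions of the remaining points of $\eta$, and the corresponding primed data. With probability $1-o(1)$, the pair $(X^*,X'^*)$ equals a $\mathcal G$-measurable pair. As $\Phi$ is bounded, it suffices to show $\Var\E[\Phi\mid\mathcal G]\to0$.

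This variance is the covariance of two copies of $\Phi$ that are independent given $\mathcal G$. In them, the remaining positions form a Poisson process of rate $e^{J_n}$, and each receives two independent heights distributed as $-J_n$ plus a standard exponential. The expected number of positions with both heights above $-J$ is $e^{2J-J_n}\to0$. Apart from these positions, the tops of the two copies are independent Poisson processes. The four tops are thus asymptotically independent in total variation, and $(*)$ applies with $j=0$.
\end{proof}

\begin{lemma}\label{lem:crit}
If $\rho=\rho_n$ are square-integrable pseudometrics with $\rho(X,X^*)/\dVar(\rho)\to0$ in probability, then $\dcor(d_\infty,\rho)\to0$.
\end{lemma}

\begin{proof}
Put $g=\rho_\mu(X,X')/\dVar(\rho)$, $g^*=\rho_\mu(X^*,X'^*)/\dVar(\rho)$ and $\bar Z=Z-\E Z$. The triangle inequality gives $g-g^*\to0$ in probability. For fixed $R$, \eqref{eq:mix} and Lemma~\ref{lem:moment} give
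\[
\E[\bar Z\cl_Rg]=\E[\bar Z\cl_Rg^*]+o(1)\to0 .
\]
Since $\|g\|_2=1$, H\"older's inequality bounds $|\E[\bar Z(g-\cl_Rg)]|$ by $\|\bar Z\|_3R^{-1/3}$. Let $R\to\infty$.
\end{proof}

Take $J_n=\log a$. By Proposition~\ref{prop:poisson}, passing from $X$ to $X^*$ shortens the bars by a total of $O(a/T)$ in probability. So $\rho(X,X^*)$ is $O(a/T)$ in probability for $d_1$, and $O(a)$ for the three metrics~\eqref{eq:L1}. Theorem~\ref{thm:zero}(b) therefore follows from Lemma~\ref{lem:crit} and the next two propositions. Both use the rectangle
\[
B=[0,T/2]\times[t_2+\ell,\,t_2+2\ell],
\]
which has area $1/2$ and on which $\lambda$ has density $\asymp e^A$.

\subsection{Betti curves, landscapes and the sliced Wasserstein distance}

\begin{proposition}
Each of the three metrics~\eqref{eq:L1} has $\dVar(\rho)\ge T^{-C}e^{A/2}$.
\end{proposition}

\begin{proof}
Let $f$ be the centred indicator of $\{X(B)>\lambda(B)\}$. For integers, $|N-N'|=\sum_k(\one\{N>k\}-\one\{N'>k\})^2$. Hence
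\[
\dVar(\rho)\ge-\E[\rho(X,X')f(X)f(X')]
=2\int\sum_{k\in\mathbb Z}\Cov\big(f,\one\{\langle g_\omega,X\rangle>k\}\big)^2\,\mathrm d\omega .
\]
Restrict to $t\in[t_2+\ell/3,t_2+2\ell/3]$ and, where relevant, to $s\in[T/2,3T/4]$ or to $\theta$ within $T^{-3}$ of $(0,1)$. These parameters have measure at least $T^{-C}$. For them, $|g_\omega|\le1$, $g_\omega=0$ on $\{d\le t_2\}$, and $g_\omega=1$ on $B$.

Up to total variation $O(n^{-c})$, the variable $\langle g_\omega,X\rangle$ is then $\Pi(B)$ plus an independent variable of variance $O(e^A)$. Given the latter, the covariance is non-negative. By the central limit theorem and Chebyshev's inequality, the unconditional covariance is at least $c$ for at least $ce^{A/2}$ values of $k$.
\end{proof}

\subsection{The $1$-Wasserstein distance}

This metric is not of negative type, so it needs a different argument. We use the lower bound of Ajtai, Koml\'os and Tusn\'ady~\cite{AKT}: the minimal total length of a matching between two independent samples of $N$ uniform points in a unit square has mean at least $c\sqrt{N\log N}$.

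\begin{proposition}
We have $\dVar(d_1)\ge cT^{-1/2}$.
\end{proposition}

\begin{proof}
Condition on $V=X^--X'^-$, and put $S=V+\Pi-\Pi'$ and $\gamma=\sqrt A/T=T^{-1/8}$. The norm is that of~\eqref{eq:dual}. All constants are independent of $V$.

\emph{Step 1: $\E\|S\|-\|V\|\ge c\gamma e^{A/2}$.} Let $f$ attain $\|V\|$. Put $f_0(b)=f(b,t_2)$ for $b\le t_2$ and $f_0(b)=0$ otherwise, so that $|f_0|\le T$. Redefine $f$ on $\{d>t_2\}$ as
\[
\big(1-T^{-2}\min\{1,T(d-t_2)\}\big)f_0(b)+g(b,d),
\]
where $g$ is Lipschitz and supported in $B$, with $|\partial_bg|\le T^{-2}$ and $|\partial_dg|\le1$. Both partial derivatives of the new function are bounded by one, so it is admissible in~\eqref{eq:dual}. Its first term pairs with $\Pi-\Pi'$ to mean zero. Hence
\[
\E\|S\|-\|V\|\ge\E\sup_g\langle g,\Pi-\Pi'\rangle .
\]

Rescale $B$ to the unit square. Every $c/T$-Lipschitz function vanishing on its boundary is then an allowed $g$. Split off from $\Pi$ and $\Pi'$ uniform Poisson processes of equal mean $\asymp e^A$ on a central subsquare. Their sizes differ by $O(e^{A/2})$ on average. By~\cite{AKT} and duality, there is a bounded $1$-Lipschitz function on the subsquare, depending only on these processes, whose pairing with their difference has mean at least $c\sqrt{Ae^A}$. Extend it to vanish on the boundary and multiply by $c/T$. The other points contribute mean zero, which proves Step 1.

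\emph{Step 2: second differences.} Put
\[
D(x)=\E\big[\|S+2\delta_x\|+\|S-2\delta_x\|-2\|S\|\big],
\]
so that $0\le D(b,d)\le4d$. If $f$ attains $\|S\|$, then $\|S\|-\|V\|\le\langle f,\Pi-\Pi'\rangle$ and $\pm f(x)\le\|S\pm\delta_x\|-\|S\|$. Thus
\[
\|S\|-\|V\|\le\sum_{x\in\Pi}\big(\|S+\delta_x\|-\|S\|\big)+\sum_{x\in\Pi'}\big(\|S-\delta_x\|-\|S\|\big).
\]
Take expectations using Mecke's formula, and use $\|S+\delta_x\|+\|S-\delta_x\|\ge2\|S\|$. This gives $\int D\,\mathrm d\lambda\ge c\gamma e^{A/2}$.

Heights above $-A/4$ contribute only $O(Te^{A/4})$. So one of the layers $R=\{-k<h\le-k+1\}$, with $k\in\{A,A-1,\dots\}$ and $k\ge A/4$, satisfies
\[
\int_RD\,\mathrm d\lambda\ge c\gamma e^{k/2}.
\]
The layer is a trapezoid of width $\asymp T$ and thickness $\asymp1/T$, on which $\lambda$ has density $\asymp e^k$. For a small constant $c'$, partition it into cells $Q$ of diameter at most $\iota=c'\gamma e^{-k/2}$ and area $\asymp\iota^2$. Their masses satisfy $\kappa_Q=\lambda(Q)\asymp\gamma^2$, and there are $O(e^k\gamma^{-2})$ of them.

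\emph{Step 3: a test function.} Let $F(\Pi,\Pi')$ be the double centring of $\|S\|$ in the variables $\Pi,\Pi'$. The function
\[
-\E F(\Pi+\delta_{x_1}+\delta_{x_2},\ \Pi'+\delta_{x_3}+\delta_{x_4})
\]
is $2$-Lipschitz in each $x_i$, and it equals $D(x)$ when all $x_i=x$. Put $\phi_Q=\Pi(Q)(\Pi(Q)-1)-\kappa_Q^2$. These variables are independent and centred, with variance $2\kappa_Q^2+4\kappa_Q^3$. For $\Psi=\sum_Q\kappa_Q^{-3}\phi_Q\phi_Q'$, Mecke's formula and orthogonality give
\[
-\E[F\Psi]\ge\int_R(D-6\iota)\,\mathrm d\lambda\ge c\gamma e^{k/2},
\qquad
\|\Psi\|_2^2\le C\sum_Q\kappa_Q^{-2}\le Ce^k\gamma^{-6}.
\]
Therefore $\|F\|_2\ge c\gamma^4=cT^{-1/2}$.

\emph{Step 4: return to $X$.} Let $\Pi_0,\Pi_1,\Pi_0',\Pi_1'$ be independent copies of $\Pi$, and put
\[
\Theta=\sum_{i,j\in\{0,1\}}(-1)^{i+j}d_1(X^-+\Pi_i,\ X'^-+\Pi_j').
\]
Given $V$, its second moment is $4\|F\|_2^2$, so $\|\Theta\|_2\ge cT^{-1/2}$. Also $|\Theta|\le2\|\Pi_0-\Pi_1\|$, so $\|\Theta\|_4\le n^{o(1)}$.

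By Proposition~\ref{prop:poisson}, outside an event of probability $O(n^{-c})$, $\Theta$ equals the same alternating sum for true copies of $X$, with the primed copies independent of the unprimed ones. Double centring does not change that sum, so its $L^2$ norm is at most $4\dVar(d_1)$. By H\"older's inequality, the exceptional event contributes at most $n^{-c/4+o(1)}$ to $\|\Theta\|_2$. The proposition follows, and with it Theorem~\ref{thm:zero}.
\end{proof}

\section{Future directions}

Our limits concern population quantities, and the approximations involve errors such as $1/\log\log n$. They should not be read as predictions for the sample correlations at $n=100$ reported in~\cite{TS}.

Theorem~\ref{thm:zero}(a) covers every Wasserstein distance on the stopped diagrams, but on the full diagrams we have treated only $p=1$. The case $p=2$ appears to need local control of optimal matchings. We have also not treated higher homological degrees, directed flag complexes or geometric complexes. The rotation argument for Theorem~\ref{thm:ceiling} uses little beyond the long, nearly horizontal Poisson edge of the diagram, so it would be interesting to know which other models share the constant $0.7370\ldots$.

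\end{document}
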